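# A Homological Criterion for a Minimax Inequality of Vector-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $f$ be a continuous mapping from a product of two compact convex sets into a Hausdorff topological vector space ordered by a closed convex pointed cone with nonempty interior. Suppose that $f$ is semistrictly cone-quasiconvex in the first variable and naturally cone-quasiconcave in the second. We prove that a minimax value $\bar z$ attained at $\bar x$ is a weak saddle value, and hence lies below a maximin value, whenever the set $\{y: f(\bar x,y)\not\le\bar z\}$ is not acyclic. This condition replaces both the proper quasiconcavity and the domination hypothesis in a theorem of Li and Wang. For the Pareto order it depends only on a finite simplicial complex. With at most four criteria, no weaker condition on this complex suffices, even for convex-concave mappings.

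**Keywords**—Minimax inequalities, Vector-valued mapping, Cone saddle points, Proper efficiency, Homology.

For a continuous real function $f$ on a product $X\times Y$ of compact convex sets, quasiconvex in $x$ and quasiconcave in $y$, Sion's theorem [1] gives

$$\min_{x\in X}\max_{y\in Y}f(x,y)\le\max_{y\in Y}\min_{x\in X}f(x,y).\tag{1}$$

For vector-valued $f$ both sides of (1) become sets, and one may ask which minimax values lie below a maximin value. Relations between the two sets were studied by Nieuwenhuis [2], Ferro [3,4], Tanaka [5], Shi and Ling [6], and Li and Wang [7]. For set-valued versions, see [8–10]. The answer in [7] rests on two strong assumptions: proper quasiconcavity, which reduces every inner maximal set to one point, and a domination hypothesis involving all $x\in X$. We replace both by a condition on the homology of one level set, and then examine how far this condition is necessary.

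We begin by fixing the terminology.

Throughout, $X$ and $Y$ are nonempty compact convex subsets of real Hausdorff topological vector spaces. The space $Z\ne\{0\}$ is a real Hausdorff topological vector space, and $C\subset Z$ is a closed convex pointed cone with $\operatorname{int}C\neq\emptyset$. We write $z\le z'$ for $z'-z\in C$. The set of continuous linear functionals that are nonnegative on $C$ is $C^+$, and $\operatorname{cone}A=\{ta:t\ge0,\ a\in A\}$. A base of $C$ is a convex set $A$ with $0\notin\operatorname{cl}A$ and $\operatorname{cone}A=C$.

**DEFINITION 1.** (See [11,12].) The sets of minimal, weakly minimal and Benson properly minimal points of $A\subset Z$ are

$$\begin{aligned}
\operatorname{Min}A&=\{z\in A:A\cap(z-C)=\{z\}\},\\
\operatorname{Min}_wA&=\{z\in A:A\cap(z-\operatorname{int}C)=\emptyset\},\\
\operatorname{Min}_pA&=\{z\in A:(-C)\cap\operatorname{cl}\operatorname{cone}(A+C-z)=\{0\}\}.
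\end{aligned}$$

Thus $\operatorname{Min}_pA\subset\operatorname{Min}A\subset\operatorname{Min}_wA$. Replacing $C$ by $-C$ gives the corresponding maximal sets.

**DEFINITION 2.** (Cf. [3,5,11].) For $x,x'\in X$ and $0<t\le1$, write $x_t=(1-t)x+tx'$. A mapping $g:X\to Z$ is

1. *$C$-convex* if always $g(x_t)\le(1-t)g(x)+tg(x')$;
2. *properly quasi-$C$-convex* if always $g(x_t)\le g(x)$ or $g(x_t)\le g(x')$;
3. *naturally quasi-$C$-convex* if always $g(x_t)\le(1-\mu)g(x)+\mu g(x')$ for some $\mu\in[0,1]$;
4. *$C$-quasiconvex* if $\{x:g(x)\le z\}$ is convex for every $z\in Z$;
5. *semistrictly $C$-quasiconvex* if it is $C$-quasiconvex and $g(x')\in g(x)-\operatorname{int}C$ implies $g(x_t)\in g(x)-\operatorname{int}C$.

Each of properties 1 and 2 implies 3, and 3 implies 4. Also, 1 implies 5.

We use singular homology with integer coefficients. A space is *acyclic* if it is nonempty and all its reduced homology groups vanish.

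**DEFINITION 3.** A point $z\in Z$ is *essential* for $g:Y\to Z$ if the set

$$U=\{y\in Y:g(y)\not\le z\}$$

is not acyclic. Since $Y$ is contractible, this means that $H_q(Y,U)\ne0$ for some $q\ge0$.

For instance, $z$ is essential if $U$ is empty, is disconnected, or has the homotopy type of a sphere.

Given $f:X\times Y\to Z$, put

$$M=\bigcup_{x\in X}\operatorname{Max}f(x,Y),\qquad D=\bigcup_{y\in Y}\operatorname{Min}_wf(X,y).\tag{2}$$

The *minimax values* are the points of $\operatorname{Min}M$, and the *maximin values* are those of $\operatorname{Max}D$. Li and Wang [7] assume that $C$ has a compact base, $f$ is continuous, each $f(\cdot,y)$ is $C$-convex, and each $-f(x,\cdot)$ is properly quasi-$C$-convex. They prove

$$\emptyset\ne\operatorname{Min}_pM\subset\operatorname{Max}D+Z\setminus(C\setminus\{0\}).\tag{3}$$

They obtain $\operatorname{Min}_pM\subset\operatorname{Max}D-C$ under the further hypothesis

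$$\operatorname{Min}_pM\subset\operatorname{Max}f(x,Y)-C\quad\text{for every }x\in X.\tag{4}$$

We can now state the main theorem.

**THEOREM 1.** *Suppose that $f:X\times Y\to Z$ satisfies the following conditions:*

(i) *$f$ is continuous;*

(ii) *$f(\cdot,y)$ is semistrictly $C$-quasiconvex for every $y\in Y$;*

(iii) *$-f(x,\cdot)$ is naturally quasi-$C$-convex for every $x\in X$.*

*Then the following statements hold.*

(a) $\operatorname{Min}M\subset\operatorname{Max}D+Z\setminus(C\setminus\{0\})$.

(b) *Let $\bar z\in\operatorname{Min}M$ and $\bar x\in X$ satisfy $\bar z\in\operatorname{Max}f(\bar x,Y)$. If $\bar z$ is essential for $f(\bar x,\cdot)$, then there is $\bar y\in Y$ such that*

$$\bar z=f(\bar x,\bar y)\in\operatorname{Min}_wf(X,\bar y).\tag{5}$$

*Thus $\bar z$ is a weak saddle value of $f$, and*

$$\bar z\in\operatorname{Max}\bigcup_{y\in Y}\operatorname{Min}_wf(X,y)-C.\tag{6}$$

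(c) *In* (b), *assume also that $C$ has a compact base, each $f(\cdot,y)$ is $C$-convex, and $\bar z\in\operatorname{Min}_pM$. Then $\bar y$ can be chosen so that $\bar z=f(\bar x,\bar y)\in\operatorname{Min}_pf(X,\bar y)$.*

(d) *If* (iii) *is weakened to the $C$-quasiconvexity of each $-f(x,\cdot)$, then* (a)–(c) *hold with $\operatorname{Max}_wf(x,Y)$ in place of $\operatorname{Max}f(x,Y)$, both in* (2) *and in* (b).

**PROOF.** *Step 1. Scalarizing functions.* Fix $e\in\operatorname{int}C$ and let

$$\psi(z)=\max\{r\in\mathbb R:re\le z\}.$$

This standard function (see [13]) is finite, continuous, positively homogeneous and superadditive. We have $\psi(z)\ge r$ if and only if $re\le z$, and $\psi(z)>0$ if and only if $z\in\operatorname{int}C$.

Let $S=f(X\times Y)-f(X\times Y)$, a compact set. We construct $k\in C^+$ with

$$k(c)>0\quad\text{for all }c\in(S\cap C)\setminus\{0\}.\tag{7}$$

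The formula $\|z\|=\min\{r\ge0:-re\le z\le re\}$ defines a continuous norm on $Z$. Every $h\in C^+$ with $h(e)=1$ satisfies $|h|\le\|\cdot\|$. If $c\in C\setminus\{0\}$, then $\theta e-c\notin C$ for small $\theta>0$, and separating this point from $\operatorname{int}C$ gives such an $h$ with $h(c)>0$. The set $S$ is compact in the norm, so $(S\cap C)\setminus\{0\}$ is a separable metric space. It is therefore covered by a sequence of open sets $\{h_j>0\}$, where $h_j\in C^+$ and $h_j(e)=1$. Take $k=\sum_{j\ge1}2^{-j}h_j$.

The function $\varphi_\varepsilon=\psi+\varepsilon k$ has the following property for all $\varepsilon>0$, $x\in X$ and $z\in Z$.

> (P) The function $y\mapsto\varphi_\varepsilon(f(x,y)-z)$ is quasiconcave, and each of its maximizers $y$ satisfies $f(x,y)\in\operatorname{Max}f(x,Y)$.

The first assertion follows from (iii), because $\varphi_\varepsilon$ is concave and nondecreasing. The second follows from (7) and the inequality $\varphi_\varepsilon(w+c)\ge\varphi_\varepsilon(w)+\varepsilon k(c)$ for $c\in C$.

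The set $D$ is the image under $f$ of the closed set of pairs $(x,y)$ with $\psi(f(x,y)-f(x',y))\le0$ for all $x'\in X$. Hence $D$ is compact. For $z\in D$, a maximizer of $k$ on $D\cap(z+C)$ belongs to $\operatorname{Max}D$, by (7). Therefore

$$D\subset\operatorname{Max}D-C.\tag{8}$$

*Step 2. Proof of* (a). By Fan's form of Nash's theorem [14], a game on nonempty compact convex subsets of Hausdorff topological vector spaces has an equilibrium if each payoff is continuous and is quasiconcave in its player's variable. Let $x$ maximize $\psi(-f(x,y))$ and let $y$ maximize $\varphi_1(f(x,y))$. The theorem applies by (i), (ii) and (P). The value $s$ of $f$ at an equilibrium lies in $M\cap D$.

By (8), there is $w\in\operatorname{Max}D$ with $s\le w$. If $z\in\operatorname{Min}M$ and $z-w\in C\setminus\{0\}$, then $z-s\in C\setminus\{0\}$, contrary to the minimality of $z$. This proves (a).

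*Step 3. A persistence property.* Let $\bar x$ and $\bar z$ be as in (b), and let $\Sigma_d$ be the simplex of probability vectors in $\mathbb R^d$. We show that $\bar x$ has a neighbourhood $V$ in $X$ with the following property. Whenever the convex hull of $x_1,\dots,x_d$ lies in $V$, $\beta:Y\to\Sigma_d$ is continuous, and $\xi(y)=\sum_i\beta_i(y)x_i$, there is $y^*\in Y$ with

$$f(\bar x,y^*)\le\bar z\quad\text{and}\quad f(\xi(y^*),y^*)\in M.\tag{9}$$

The set

$$U=\{y:f(\bar x,y)\not\le\bar z\}=\{y:\psi(\bar z-f(\bar x,y))<0\}$$

is open in $Y$, and there is a nonzero class $\omega'\in H_q(Y,U)$ for some $q$. Singular chains have compact support. Hence $\omega'$ is the image of a class $\omega\in H_q(Y,L)$ for some compact, possibly empty, set $L\subset U$. Choose $\alpha>0$ such that

$$\psi(\bar z-f(\bar x,y))<-4\alpha\quad\text{for all }y\in L.\tag{10}$$

Choose $\varepsilon>0$ with $\varepsilon|k|\le\alpha$ on $S$. By (i) and the compactness of $Y$, we can choose $V$ so that

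$$-\alpha e\le f(x,y)-f(\bar x,y)\le\alpha e\quad\text{for all }x\in V,\ y\in Y.\tag{11}$$

Now let $x_1,\dots,x_d$ and $\beta$ be given. Let $B\subset\mathbb R^d$ be the closed Euclidean ball of radius $2$ about the origin, and let $\pi:B\to\Sigma_d$ be the nearest-point retraction. Put $x(\lambda)=\sum_i\pi_i(\lambda)x_i\in V$. Define the continuous functions

$$\begin{aligned}
u(x,y,y')&=\varphi_\varepsilon\big(f(x,y')-f(x,y)\big),\\
G(x,y,y')&=\max_{y''\in Y}u(x,y,y'')-u(x,y,y')\ge0.
\end{aligned}$$

Fix $0<\eta\le\alpha$. For $(\lambda,y)\in B\times Y$, the set $\{y':G(x(\lambda),y,y')<\eta\}$ is nonempty, and it is convex by (P). We use Browder's selection argument [15]. Finitely many open sets $\{(\lambda,y):G(x(\lambda),y,y_j)<\eta\}$ cover $B\times Y$. Combining the points $y_j$ by a subordinate partition of unity gives a continuous map $\sigma:B\times Y\to Y$ with

$$G\big(x(\lambda),y,\sigma(\lambda,y)\big)<\eta\quad\text{on }B\times Y.\tag{12}$$

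We claim that

$$[y,\sigma(\lambda,y)]\subset U\quad\text{for all }\lambda\in B,\ y\in L.\tag{13}$$

Write $x=x(\lambda)$. Since $u(x,y,y)=0$, (12) gives $u(x,y,\sigma(\lambda,y))>-\alpha$. By quasiconcavity, every $y'$ on the segment satisfies $u(x,y,y')\ge-\alpha$, and hence $\psi(f(x,y')-f(x,y))\ge-2\alpha$. Using (11) twice, we obtain

$$f(\bar x,y')\ge f(\bar x,y)-4\alpha e.$$

By (10), this excludes $f(\bar x,y')\le\bar z$. So (13) holds.

For $0\le s\le1$ define

$$\Phi_s(\lambda,y)=\big(\lambda-s\beta(\sigma(\lambda,y)),\ (1-s)y+s\sigma(\lambda,y)\big).$$

The first component is nonzero when $\lambda\in\partial B$. Together with (13), this shows that $\Phi_s$ is a homotopy of maps of pairs

$$\big(B\times Y,\ (\partial B\times Y)\cup(B\times L)\big)\longrightarrow(\mathbb R^d\times Y,\ W),$$

where $W=((\mathbb R^d\setminus\{0\})\times Y)\cup(\mathbb R^d\times U)$. The map $\Phi_0$ is the inclusion.

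Let $\iota$ generate $H_d(B,\partial B)$. Its image $\iota'$ generates $H_d(\mathbb R^d,\mathbb R^d\setminus\{0\})\cong\mathbb Z$. The two sets forming $W$ are open, so the relative Künneth theorem [16, Chapter 5, Section 3] shows that the cross product

$$H_d(\mathbb R^d,\mathbb R^d\setminus\{0\})\otimes H_q(Y,U)\longrightarrow H_{d+q}(\mathbb R^d\times Y,W)$$

is injective. By homotopy invariance and naturality,

$$(\Phi_1)_*(\iota\times\omega)=(\Phi_0)_*(\iota\times\omega)=\iota'\times\omega'\ne0.$$

Consequently the image of $\Phi_1$ is not contained in $W$. In other words, there is $(\lambda,y)$ for which $y'=\sigma(\lambda,y)$ satisfies $y'\notin U$ and $\lambda=\beta(y')$. Then $x(\lambda)=\xi(y')$, and (12) gives $G(\xi(y'),y,y')<\eta$.

Since $\eta$ can be arbitrarily small, the continuous function $(y,y')\mapsto G(\xi(y'),y,y')$ vanishes at some point $(y,y^*)$ of the compact set $Y\times(Y\setminus U)$. By (P), $y^*$ satisfies (9).

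*Step 4. Construction of the saddle point.* Let $K\supset C$ be a closed convex pointed cone such that each $f(\cdot,y)$ is semistrictly $K$-quasiconvex and

$$M\cap(\bar z-K)=\{\bar z\}.\tag{14}$$

We show that there is $\bar y\in Y$ with

$$f(\bar x,\bar y)=\bar z\quad\text{and}\quad f(X,\bar y)\cap(\bar z-\operatorname{int}K)=\emptyset.\tag{15}$$

Suppose not. Then the compact set $Y_0=\{y:f(\bar x,y)=\bar z\}$ is covered by finitely many open sets

$$O_i=\{y:f(a_i,y)\in\bar z-\operatorname{int}K\},\qquad a_i\in X,\quad i=1,\dots,d-1.$$

Put $O_d=Y\setminus Y_0$ and $a_d=\bar x$. Let $\beta_1,\dots,\beta_d$ be a partition of unity subordinate to $O_1,\dots,O_d$, and put $a(y)=\sum_i\beta_i(y)a_i$. As $X$ is compact, there is $t\in(0,1]$ with $(1-t)\bar x+tX\subset V$.

Apply Step 3 to the points $x_i=(1-t)\bar x+ta_i$. We obtain $y^*$ with

$$c:=\bar z-f(\bar x,y^*)\in C,\qquad z^*:=f\big((1-t)\bar x+ta(y^*),y^*\big)\in M.$$

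Let $I=\{i<d:\beta_i(y^*)>0\}$. Then $f(a_i,y^*)\in\bar z-\operatorname{int}K$ for $i\in I$.

If $c=0$, then $\beta_d(y^*)=0$. For small $\theta>0$, all the points $f(a_i,y^*)$ with $i\in I$ lie in $\bar z-\theta e-K$. By $K$-quasiconvexity, so does $f(a(y^*),y^*)$. Since $\bar z=f(\bar x,y^*)$, semistrictness gives $z^*\in\bar z-\operatorname{int}K$.

If $c\ne0$, then for small $\theta\in(0,1]$ the set $\bar z-\theta c-K$ contains $f(\bar x,y^*)$ and all $f(a_i,y^*)$ with $i\in I$. By $K$-quasiconvexity, it contains $z^*$.

Since $K$ is pointed, in both cases $z^*\in\bar z-K$ and $z^*\ne\bar z$. This contradicts (14) and proves (15).

*Step 5. Proof of* (b)–(d). Taking $K=C$ in Step 4 gives (5), and (6) follows from (8).

For (c), let $A$ be a compact base of $C$. If $O$ is a balanced neighbourhood of $0$ missing $A$, then $C\cap O$ has interior points and lies in the compact set $[0,1]A$. Hence $Z$ is finite dimensional. The closed cone $T=\operatorname{cl}\operatorname{cone}(M+C-\bar z)$ misses $-A$, so $A$ has a compact convex neighbourhood $A'$ with $T\cap(-A')=\emptyset$.

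Following Henig [17], put $K=\operatorname{cone}A'$. This cone is closed, convex and pointed. It satisfies (14), and $C\setminus\{0\}\subset\operatorname{int}K$. Each $f(\cdot,y)$ is $K$-convex, so Step 4 gives $\bar y$ satisfying (15). The closed cone $Z\setminus(-\operatorname{int}K)$ then contains $f(X,\bar y)+C-\bar z$ and meets $-C$ only at $0$. Thus $\bar z\in\operatorname{Min}_pf(X,\bar y)$.

For (d), observe that (iii) was used only through (P). If $-f(x,\cdot)$ is $C$-quasiconvex, then $y\mapsto\psi(f(x,y)-z)$ has the convex upper level sets $\{y:f(x,y)\ge z+re\}$. Its maximizers give points of $\operatorname{Max}_wf(x,Y)$. The whole argument therefore applies with $\psi$ in place of $\varphi_1$ and $\varphi_\varepsilon$. ∎

**REMARK 1.** Theorem 1 contains the theorem of [7], which falls under the simplest case $U=\emptyset$.

Indeed, assume (i) and (ii), and let each $-f(x,\cdot)$ be properly quasi-$C$-convex. Let $\bar z=f(\bar x,y_0)\in\operatorname{Max}f(\bar x,Y)$ and $y_1\in Y$. The nonempty closed sets

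$$\{y\in[y_0,y_1]:f(\bar x,y)\ge f(\bar x,y_j)\},\qquad j=0,1,$$

cover the segment, so they have a common point $y$. Maximality gives $f(\bar x,y)=\bar z$, whence $f(\bar x,y_1)\le\bar z$. Thus $U=\emptyset$, and (b) yields

$$\operatorname{Min}M\subset\operatorname{Max}D-C$$

without hypothesis (4) and without a base of $C$.

If in addition $C$ has a compact base and each $f(\cdot,y)$ is $C$-convex, as in [7], then

$$\emptyset\ne\operatorname{Min}_p\bigcup_{x\in X}\operatorname{Max}f(x,Y)\subset\operatorname{Max}\bigcup_{y\in Y}\operatorname{Min}_pf(X,y).\tag{16}$$

Here $M$ is nonempty and compact, being the image of the closed set of pairs $(x,y)$ with $f(x,y')\le f(x,y)$ for all $y'$. A linear functional positive on $C\setminus\{0\}$ attains its minimum on $M$ at a point of $\operatorname{Min}_pM$. By (c), each $\bar z\in\operatorname{Min}_pM$ lies in the union on the right of (16). If $w\in\operatorname{Min}_pf(X,y)$ and $w\ge\bar z$, then $w\ge\bar z\ge f(\bar x,y)$ forces $w=\bar z$. So $\bar z$ is maximal in that union.

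For the Pareto order, essentiality can be checked by a finite computation. Let $Z=\mathbb R^n$, $C=\mathbb R^n_+$ and $[n]=\{1,\dots,n\}$. A *complex* on $[n]$ is a family of subsets of $[n]$ that contains $\emptyset$ and is closed under taking subsets. It is acyclic if its geometric realization is. In particular, $\{\emptyset\}$ is not acyclic. The sets of criteria that can be improved simultaneously form the complex

$$N(\bar x,\bar z)=\{I\subset[n]:\text{ some }y\in Y\text{ satisfies }f_i(\bar x,y)>\bar z_i\text{ for all }i\in I\}.$$

If $\bar z\in\operatorname{Max}_wf(\bar x,Y)$, then $[n]\notin N(\bar x,\bar z)$.

**COROLLARY 1.** *Let $C=\mathbb R^n_+$, let $f$ satisfy* (i)–(iii), *and let $\bar z\in\operatorname{Min}M\cap\operatorname{Max}f(\bar x,Y)$. Then $\bar z$ is essential for $f(\bar x,\cdot)$ if and only if $N(\bar x,\bar z)$ is not acyclic, and in that case* (5) *and* (6) *hold. In particular, they hold whenever $N(\bar x,\bar z)$ has an odd number of members, counting $\emptyset$. The same is true in the setting of Theorem* 1(d).

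**PROOF.** The set $U$ is the union of the convex, relatively open sets $\{y:f_i(\bar x,y)>\bar z_i\}$, whose nerve is $N(\bar x,\bar z)$. By the nerve theorem [18], a space with a finite open cover whose nonempty intersections are contractible has the homology of the nerve. This gives the equivalence. An acyclic complex $N$ has Euler characteristic one. Hence $\sum_{I\in N}(-1)^{|I|}=0$, and $N$ has an even number of members. ∎

For $n=2$, the corollary gives (6) unless $\bar z$ maximizes exactly one of the two criteria on $f(\bar x,Y)$.

We turn to the converse. Following Jeffs and Novik [19], call a complex on $[n]$ *convex union representable* if it is the nerve of compact convex sets $Q_1,\dots,Q_n\subset\mathbb R^m$, some possibly empty, whose union is nonempty and convex.

**THEOREM 2.** *Let $C=\mathbb R^n_+$, and let $N$ be a complex on $[n]$ with $[n]\notin N$. Suppose that $N$ is convex union representable; this is the case whenever $n\le4$ and $N$ is acyclic. Then there are a finite-dimensional compact convex set $Y$ and a continuous mapping $f:[0,1]\times Y\to\mathbb R^n$, with every component convex in $x$ and concave in $y$, such that*

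$$0\in\operatorname{Min}_pM\cap\operatorname{Max}f(0,Y),\qquad N(0,0)=N,\qquad 0\notin\operatorname{Max}D-C.$$

*This remains true if $M$ is replaced by $M_w=\bigcup_x\operatorname{Max}_wf(x,Y)$.*

**PROOF.** Let $Q_1,\dots,Q_n$ represent $N$, and let $Q$ be their union. By compactness, there is $\varepsilon>0$ such that the closed $\varepsilon$-neighbourhoods of the $Q_i$ also have nerve $N$. For $v\in Q$, put $\gamma_i(v)=\varepsilon-\operatorname{dist}(v,Q_i)$ if $Q_i\ne\emptyset$, and $\gamma_i(v)=-1$ otherwise. These functions are continuous and concave, and the sets $\{v\in Q:\gamma_i(v)>0\}$ have nerve $N$. Since the $Q_i$ cover $Q$ and $[n]\notin N$, there is $\Lambda>0$ with

$$\max_i\gamma_i(v)=\varepsilon,\qquad-\Lambda\le\min_i\gamma_i(v)<0\qquad(v\in Q).\tag{17}$$

Choose $p\ge2$ so large that $2\Lambda(2^{1/(p-1)}-1)\le\varepsilon/2$. Let $X=[0,1]$ and $Y=\{(rv,r):v\in Q,\ 0\le r\le1\}$. For $y=(rv,r)$ define

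$$f_i(x,y)=r\gamma_i(v)-2\Lambda(\rho-r),\qquad\rho=(x+r^p)^{1/p}.$$

The term $r\gamma_i(v)$ is the perspective of a bounded continuous concave function, so it is continuous and concave in $y$. The function $\rho$ is concave in $x$ and convex in $r$. Hence $f$ has the required continuity and convexity. At $x=0$ we have $f_i=r\gamma_i(v)$. Thus $N(0,0)=N$, and (17) gives $0\in\operatorname{Max}f(0,Y)$.

Suppose that $\rho>2^{1/(p-1)}r$. Then $x>0$ and $r<1$. With $v$ fixed,

$$\frac{\partial f_i}{\partial r}=\gamma_i(v)+2\Lambda\big(1-(r/\rho)^{p-1}\big)>0\quad\text{for every }i,$$

so $f(x,y)\notin\operatorname{Max}_wf(x,Y)$. Therefore, if $z=f(x,y)\in\operatorname{Max}_wf(x,Y)$, then $2\Lambda(\rho-r)\le\varepsilon r/2$, and (17) gives

$$\max_iz_i\ge\varepsilon r/2,\qquad\min_iz_i\ge-(\Lambda+\varepsilon/2)r.$$

With $\kappa=1+2\Lambda/\varepsilon$, it follows that

$$0\in M\subset M_w\subset T_\kappa:=\{z:\min_iz_i+\kappa\max_iz_i\ge0\}.\tag{18}$$

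The set $T_\kappa$ is a closed cone with $T_\kappa+C\subset T_\kappa$ and $T_\kappa\cap(-C)=\{0\}$. So $0$ is properly minimal in both $M$ and $M_w$.

Every $f_i$ is strictly decreasing in $x$, so $D=f(1,Y)$. At $x=1$ we have $\rho>r$, and (17) shows that each point of $D$ has a negative coordinate. Hence $0\notin\operatorname{Max}D-C$.

It remains to represent an acyclic complex $N$ with at most four vertices. Call a vertex an *apex* if it belongs to every maximal member of $N$. If $N$ has no three-element member, it is a tree. It then has an apex or is a path with four vertices.

Suppose that $N$ has a three-element member $I$. If there is no further vertex, then $N$ is a simplex and has an apex. Otherwise $N$ is the union of the simplex on $I$ and the star of the fourth vertex. These two contractible complexes meet in the link of that vertex, which is acyclic by the Mayer–Vietoris sequence. The link has at most three vertices, so it has an apex by the preceding cases. This is also an apex of $N$.

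The path is represented, after relabelling, by $Q_i=[i-1,i]$. If $N$ has an apex, let $Q$ be a simplex with one vertex for each maximal member of $N$, and let $Q_i$ be the face spanned by the members containing $i$. These faces have nerve $N$, and the face belonging to the apex is all of $Q$. ∎

Thus, for $n\le4$, a complex $N$ with $[n]\notin N$ guarantees (6) in the setting of Corollary 1 if and only if it is not acyclic.

**REMARK 2.** Here is a case of Theorem 1(c) in which proper quasiconcavity and (4) both fail. Let $C=\mathbb R^3_+$, $X=[-\frac14,\frac14]\times[0,1]$, $Y=[-\frac14,\frac14]$, and

$$f((a,b),y)=(b+y,\ b-y,\ -2b)+(a^2-2ay)(1,1,1).$$

This mapping is $C$-convex in $(a,b)$ and affine in $y$. Since $a^2-2ay\ge-|y|/4$, its largest component is at least $b+\frac34|y|$ and its smallest is at least $-2b-\frac54|y|$. So its range lies in the cone $T_2$ defined in (18).

At $\bar x=(0,0)$ we have $f(\bar x,y)=(y,-y,0)$. Hence $0\in\operatorname{Min}_pM$, and $0$ is essential because $U=Y\setminus\{0\}$ is disconnected. However, $-f(\bar x,\cdot)$ is not properly quasi-$C$-convex. Hypothesis (4) fails at $x=(0,1)$, where the third component is identically $-2$.

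**REMARK 3.** Theorem 1 needs no differentiability, and essential points need not be properly maximal. For example, $0$ is essential but not properly maximal for $y\mapsto(y,-y^3)$ on $[-1,1]$, and such a section is admitted in (d).

Outside the properly quasiconcave case, we do not assert that minimax values, or essential ones, exist. For $n\ge5$ we leave open whether an acyclic complex that is not convex union representable can guarantee (6). Acyclic complexes without such a representation do exist [19].

The closest earlier results are those of Ferro [3,4] and Li and Wang [7], which use proper quasiconcavity. The inclusions in [2,6] concern mappings of special form, such as separated or uniformly same-order ones. Tanaka [5] derives a minimax theorem from the existence of a weak saddle point, which compares some minimax value with some maximin value. Part (a) is a routine variant of that argument and is included to cover (3). Parts (b)–(d) treat a prescribed minimax value while allowing inner maximal sets with many points. We know of no earlier homological criterion for this, including in the set-valued papers [8–10].

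The principle behind Step 3, that homologically nontrivial solutions survive perturbation, is classical in fixed point theory [20]. Relative homology has also been used to define critical values of vector functions in discrete Morse theory [21].
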